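# Energy Trading between Microgrids: The Volume and the Cost of Pooling Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** By trading, $n$ microgrids (MGs) with storage capacity $B$ each can act as one battery of capacity $nB$. This paper asks how much energy they must trade to do so. The MGs have bounded, zero-mean net generation, i.i.d. across MGs and time slots, and the macrogrid price is constant. For fixed $n$ and $B\to\infty$, we prove that full pooling requires $(\gamma_n+o(1))\log B$ units of trade per unit of macrogrid purchase saved. The constant $\gamma_n$ solves a variational problem, with $\gamma_2=4/\pi$, $\gamma_n>1$ and $\gamma_n\to1$. A small fee $\eta$ per traded unit raises the optimal cost by an amount of order $\eta\log\min\{B,1/\eta\}/B$, and we find the sharp constant. For large markets with large batteries and fee $\lambda/n$, we find the limiting optimal cost as the root of a scalar equation. One explicit rule attains all these limits. In contrast, if $\eta B\to\infty$, a double auction that fully clears linear Lyapunov backlog bids retains a vanishing fraction of the gain from pooling.

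## I. Introduction

Storage moves renewable energy between time slots, and trading moves it between MGs. Qiao et al. [1] combine the two through Lyapunov optimization and a double auction. They remark that MGs with very large batteries have little reason to exchange energy, yet their simulation shows that the auction keeps such MGs trading. They also set transmission loss aside, on the ground that it can be absorbed into the price.

These remarks raise a question. How much trading is actually needed, and what happens when each traded unit carries a small charge?

We study this question when mean generation equals mean load. If net generation has variance $\sigma^2$, isolated MGs buy about $n\sigma^2/(2B)$ per slot from the macrogrid, while pooled MGs buy about $\sigma^2/(2B)$. To leading order, the gain from pooling is therefore

$$S(B)=\frac{(n-1)\sigma^2}{2B}.$$

One might expect a trading volume of the same order to suffice. It does not: when all batteries are nearly empty, the remaining energy must be passed around many times, and the same happens to spare capacity when all are nearly full.

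For the balanced i.i.d. model of Section III, our contributions are as follows.

- For fixed $n$, the least trading volume that achieves full pooling is $(\gamma_n+o(1))S(B)\log B$. As $B\to\infty$ and $\eta\to0$ at any relative speed, a fee $\eta$ adds $(\gamma_n+o(1))S(B)\,\eta\log\min\{B,1/\eta\}$ to the optimal cost (Theorems 1 and 2).
- With fee $\lambda/n$, as $B\to\infty$ and then $n\to\infty$, the optimal cost is asymptotic to $\Gamma(\lambda)\sigma^2/(2B)$. Here $\Gamma(\lambda)$ is the unique root $\Gamma>\lambda$ of
$$\Gamma-\lambda-\lambda\log(\Gamma/\lambda)=1 \tag{1}$$
(Theorem 3). A rule that trades only when some battery would run out or overflow is asymptotically optimal in all these regimes.
- A market that fully clears linear backlog bids saves at most a fraction $O(1/(\eta B))$ of $S(B)$, for fixed $n$ (Theorem 4). Adding the fee to the price can thus forfeit almost the whole gain, even when an optimal policy keeps almost all of it.

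Section II reviews earlier work and Section III gives the model. Section IV presents the rule and the proofs. Section V evaluates the formulas, and Section VI concludes.

## II. Related Works

The closest work is by Lakshminarayana, Quek and Poor [2], who also charge a linear price for exchanges. They analyze a one-parameter sharing policy for two MGs. For general networks they prove, as [1] does, a Lyapunov optimality gap of order $1/B$. In the balanced case this is the order of the whole cost, so it does not distinguish pooling from isolation.

Kanoria et al. [3] obtain scaling laws for storage on one- and two-dimensional grids with line capacities. Dey et al. [4] size the batteries of two Brownian MGs joined by a capacitated line, using a policy that always pushes the two levels together. Deulkar et al. [5] study a shared battery without transmission constraints. These works cap the flow or leave it free, and do not minimize the traded volume. Transfer costs between parallel queues are studied in [6]. We know of no earlier sharp asymptotics for the volume or the fee considered here.

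For two MGs, the logarithm has a known qualitative explanation. Near the empty state, the natural diffusion model is the reflected Brownian motion in a wedge of [7] with parameter $\alpha=1$. Its reflection term has infinite variation [8]; see also [9]. Our results give the rate of this divergence, optimized over policies and for every $n$. The proofs do not use a diffusion limit.

Several of our tools are classical. Lemma 1 uses a balancing argument in the tradition of [10]. The pairing of test functions with stationary laws follows the linear programming approach to control [11]. The quadratic identities are standard in Lyapunov analysis [12]. Theorem 4 resembles the finding of [13] that, with frequent trading, fees absorb almost all arbitrage profit against an automated market maker.

## III. System Model and Trading Framework

### A. System Model

*1) Energy Generation and Purchase:* There are $n\ge2$ MGs. Let $\xi_i(t)$ be the generation minus the load of MG $i$ in slot $t$. These variables are i.i.d. over $i$ and $t$, with mean $0$, variance $\sigma^2>0$ and $|\xi_i(t)|\le K$. Their law is fixed throughout.

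After $\xi(t)$ is observed, MG $i$ buys $G_i\ge0$ from the macrogrid at price $1$, spills $W_i\ge0$, and sends $y_{ij}\ge0$ to MG $j$. Each traded unit incurs a fee $\eta\in[0,1]$. Put $G=\sum_iG_i$ and $Y=\sum_{i,j}y_{ij}$.

*2) Energy Storage:* The battery levels $x(t)\in[0,B]^n$ obey

$$x(t+1)=x(t)+\xi(t)+u(t),\qquad u_i=G_i-W_i+\sum_j(y_{ji}-y_{ij}).$$

Since $G\ge(\sum_iu_i)^+$ and $G+Y\ge\sum_iu_i^+$, we have

$$G+\eta Y\ge\|u\|_\eta+\tfrac12\sum_iu_i,\qquad \|u\|_\eta:=\frac{1-\eta}{2}\Big|\sum_iu_i\Big|+\frac\eta2\|u\|_1. \tag{2}$$

Equality holds if $u$ is *netted*, meaning that $G=(\sum_iu_i)^+$ and $Y=\frac12(\|u\|_1-|\sum_iu_i|)$. Every $u$ can be realized in this way. The time average of $\mathbb E\sum_iu_i$ is zero under every policy.

*3) Notation:* Write $x=m\mathbf 1+v$, where $m=m(x)$ is the mean coordinate and $v=v(x)$ lies in $\mathcal V=\{v:\sum_iv_i=0\}$. The Laplacian is $\Delta=\frac1n\partial_m^2+\Delta_v$.

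Give $\mathcal V$ the norm $|v|=\frac12\|v\|_1$. A netted $u$ has $Y\le|v(u)|$. A function on a convex subset of $\mathcal V$ is *admissible* if it is 1-Lipschitz for this norm. Equivalently, any two coordinates of its gradient differ by at most $1$.

The letter $c$ denotes absolute constants. Constants in $O(\cdot)$ may depend on $n$, the law of $\xi$ and fixed auxiliary functions, but not on $B$ or $\eta$.

### B. Problem Formulation

Policies are causal and may be randomized. A bar denotes the upper limit of the expected time average.

*1) Cost Minimization:* Payments between MGs cancel, so the social problem is

$$\textbf{P1:}\qquad C(B,\eta)=\inf\,(\bar G+\eta\bar Y).$$

*2) Volume Minimization:* The least volume needed for full pooling is

$$\textbf{P2:}\qquad Y^*(B)=\inf\{\bar Y:\ \bar G=C(B,0)\}.$$

*3) Discussion of the System Model:*

- As suggested in [1], transmission loss is represented by a price.
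- Unlike [1], we use a constant macrogrid price and omit delay-tolerant loads.
- We impose no charging rate limits and allow purchased energy to be stored. Our lower bounds on the optimal cost remain valid if such restrictions are added.
- We study the social optimum and do not address strategic bidding.

## IV. Algorithm

Part A gives the trading rule, and Part B defines $\gamma_n$. Part C proves matching bounds for **P1** and **P2**. Part D treats backlog bids.

### A. The Reserve Rule

Fix a reserve $0\le a<B/2$. Given $z=x(t)+\xi(t)$, the rule $\mathcal R_a$ acts as follows.

1. Let $m'$ be the point of $[a,B-a]$ nearest to $m(z)$.
2. Clip each coordinate of $z$ to $[0,B]$, obtaining $\hat z$.
3. If $m(\hat z)\ge m'$, set $x_i(t+1)=\min\{\hat z_i,\ell\}$. Otherwise set $x_i(t+1)=\max\{\hat z_i,\ell\}$. The level $\ell$ is chosen to make the mean equal to $m'$.
4. Net the resulting $u(t)$.

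If $z\in[0,B]^n$, no two $u_i$ have opposite signs, so nothing is traded.

**Lemma 1.**

1. Under $\mathcal R_a$,
$$\frac{\sigma^2}{2(B-2a+K)}\le\bar G\le\frac{\sigma^2}{2(B-2a)}.$$
Moreover, $\mathcal R_0$ attains $C(B,0)$.
2. The rule $\mathcal R_a$ minimizes $\bar Y$ among all netted policies that set the mean level by step 1.

**Proof.** 1) Put $\mu=m(u)$. Step 1 gives

$$(m(z)-B/2)^2-(m'-B/2)^2=(B-2a)|\mu|+\mu^2.$$

Hence the right side has expected time average $\sigma^2/n$. After the first slot $|\mu|\le K$. Also $G=n\mu^+$, and $\mu$ averages to zero. The two bounds follow.

Let $s$ and $s^*$ be the total stored energy under an arbitrary policy and under $\mathcal R_0$, from the same initial state. Let $G^*$ be the purchase of $\mathcal R_0$. This rule buys only when it ends the slot empty and spills only when it ends the slot full. Therefore the change of $(s-s^*)^+$ in each slot is at most $G-G^*$. Summing shows that $\mathcal R_0$ buys the least.

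2) Since $\sum_iu_i$ is prescribed, it suffices to minimize $\mathbb E\sum_{t<T}\|u(t)\|_1$ for each $T$. The value functions satisfy $F_T=0$ and

$$F_t(x)=\mathbb E\min_{x'}\{\|x'-z\|_1+F_{t+1}(x')\},$$

where $x'\in[0,B]^n$ has mean $m'$. By induction, $F_t$ is symmetric and, on each set of constant mean, convex and 1-Lipschitz for $\|\cdot\|_1$.

Suppose $m(\hat z)\ge m'$; the other case is its mirror image. Given a candidate $x'$, choose $x''$ of mean $m'$ with $\min\{x',\hat z\}\le x''\le\hat z$. Then $\|x'-z\|_1=\|x'-x''\|_1+\|x''-z\|_1$, so $x''$ is no worse than $x'$.

All candidates $x''\le\hat z$ are equally far from $z$. Let $x^*$ be the choice of $\mathcal R_a$. For every smooth convex $\psi$,

$$\sum_i\big(\psi(x_i'')-\psi(x_i^*)\big)\ge\sum_i\big(\psi'(x_i^*)-\psi'(\ell)\big)(x_i''-x_i^*)\ge0.$$

Thus $x''$ majorizes $x^*$, and $F_{t+1}(x^*)\le F_{t+1}(x'')$. ∎

The first computation also applies to a single MG. Isolated operation therefore costs between $n\sigma^2/(2(B+K))$ and $n\sigma^2/(2B)$, and pooling saves $S(B)+O(B^{-2})$.

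### B. The Trading Constant

On the simplex $D=\{z\in\mathcal V:z_i\ge-1\text{ for all }i\}$, define

$$\mathcal LH(z)=\Delta_vH(z)+\tfrac1n\,z^\top\nabla^2H(z)\,z,$$

$$\kappa_n=\sup_H\min_{z\in D}\mathcal LH(z),\qquad\gamma_n=\frac{2\kappa_n}{n-1}. \tag{3}$$

The supremum is over admissible $H$ with Lipschitz second derivatives.

An admissible $H$ with $H(0)=0$ has the homogeneous extension $h(x)=mH(v/m)$ to the nonnegative orthant. Since $|z|\le n$ on $D$, differentiation gives

$$\Delta h=\frac{(\mathcal LH)(v/m)}{m},\qquad|h|\le nm,\qquad|\partial_ih|\le3,\qquad|\partial_ih-\partial_jh|\le1. \tag{4}$$

For nonsmooth $H$, these hold in the sense of distributions.

A *shape* is a random vector $Z$ with a smooth density compactly supported in the interior of $D$. Let $j(Z)$ be the supremum of $\mathbb E\,\mathcal LH(Z)$ over admissible $H$, where derivatives are moved onto the density if necessary. By extension and mollification, smooth $H$ on $\mathcal V$ give the same supremum.

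**Lemma 2.** We have $\kappa_n=\inf_Zj(Z)<\infty$.

**Proof.** Each $j(Z)$ is finite, and clearly $0\le\kappa_n\le\kappa^*:=\inf_Zj(Z)$.

The admissible $H$ on $D$ with $H(0)=0$ form a compact convex set in the uniform norm. The pairing $\mathbb E\,\mathcal LH(Z)$ is continuous and linear in $H$, and affine in the density. The minimax theorem [14] lets us exchange the maximum and the infimum. Hence there is one admissible $H$ with $\mathcal LH\ge\kappa^*$ in distributions. It remains to smooth its extension $h$.

Take a smooth probability density $\phi$ compactly supported in $(0,1)^n$, and put $h_r(x)=\int h(x+ry)\phi(y)\,dy$. This function is smooth up to the boundary of the orthant, and $\Delta h_r\ge\kappa^*/(m+r)$.

For large $M$, take a smooth probability density $\chi$ supported in $[M,2M]$ with $\int(|\chi'|+|\chi''|)\le c/M$. Define

$$\tilde h(x)=\int_0^\infty h_r(x)\,\chi\big(\log(m/r)\big)\,\frac{dr}{r}.$$

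This function is smooth away from $0$ and homogeneous of degree one. Its restriction to $m=1$ is an average of admissible functions, so it is admissible. By (4), the terms of $\Delta\tilde h$ containing derivatives of $\chi$ are $O(1/(Mm))$. Therefore

$$m\Delta\tilde h\ge\frac{\kappa^*}{1+e^{-M}}-O(1/M).$$

Letting $M\to\infty$ gives $\kappa_n\ge\kappa^*$. ∎

For large $n$, a good shape spreads the battery levels almost uniformly.

**Lemma 3.** For every $\varepsilon>0$ there is $c_\varepsilon$ with the following property. For all large $n$ there is a shape $Z$, distributed as $-Z$ and compactly supported in $\{\|z\|_\infty<1\}$, such that

$$\mathbb E(\Delta_vH)(sZ)\le\frac{(1+\varepsilon)n}{2s},\qquad|A'(s)|\le\frac n2,\qquad|A''(s)|\le\frac{c_\varepsilon n}{s}$$

for all $s>0$ and all smooth admissible $H$ on $\mathcal V$, where $A(s)=\mathbb EH(sZ)$.

**Proof.** Fix a small $\delta>0$ and write $\operatorname{osc}z=\max_iz_i-\min_iz_i$. In $\mathcal V$, define

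$$P_0=\{\operatorname{osc}z\le2\},\qquad P=P_0\cap\{\|z\|_\infty\le1+\delta\},$$

$$N=\{\|z\|_\infty\ge\tfrac{1+\delta}{2}\operatorname{osc}z\}.$$

A uniform point of $P_0$ has the form $v(U)$, where one random coordinate of $U$ is zero and the others are independent and uniform on $[0,2]$. As $n\to\infty$, its oscillation tends to $2$ and its maximum norm tends to $1$, in probability. Since $P_0\setminus N\subset P$, the fraction $\tau_n$ of the volume of $P$ lying in $N$ tends to zero.

Consider a facet $\{\nu\cdot z=1\}$ of $P$, with $\nu\in\mathcal V$. The flux of $\nabla H$ through it is at most $(n-1)|\nu|$ times the volume of the cone joining it to $0$. Facets inherited from $P_0$ have $\nu=(e_i-e_j)/2$, so $|\nu|=1/2$. The other facets have $|\nu|\le1$, and their cones lie in $N$. For $Z_0$ uniform on $P$, the divergence theorem gives

$$\mathbb E\,\Delta_vH(Z_0)\le(n-1)(\tfrac12+\tau_n).$$

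Let $Z=\Lambda(Z_0+Z_1)$, with the three variables independent. Here $Z_1$ has a smooth even density on $\mathcal V$ with $\|Z_1\|_\infty\le\delta$, and $\Lambda$ has a smooth density $\rho$ supported in $[1-3\delta,1-2\delta]$. Then $\|Z\|_\infty\le1-4\delta^2$.

Conditioning on $\Lambda$ and $Z_1$ and rescaling proves the first bound, for small $\delta$ and large $n$. The second follows from $|Z|\le n/2$. For the third, put $A_0(s)=\mathbb EH(s(Z_0+Z_1))$, so that $|A_0'|\le n$. Integration by parts gives

$$A''(s)=-\frac1s\int(t^2\rho(t))'A_0'(st)\,dt,$$

which proves the claim. ∎

**Theorem 1.** Let $\alpha_n=\arctan(1/\sqrt{n-1})$. Then

$$\gamma_n\ge\frac{\tan\alpha_n}{\alpha_n}>1,\qquad\gamma_2=\frac4\pi,\qquad\lim_{n\to\infty}\gamma_n=1.$$

**Proof.** Put $\kappa=\sqrt{n-1}/(2\alpha_n)$ and $H(z)=\sum_i\psi(z_i)$, where

$$\psi''(t)=\frac{\kappa(1-t)^+}{n-1+t^2}.$$

Since $\psi''\ge0$ and $\int_{-1}^\infty\psi''=1$, the function $H$ is admissible on $D$. Moreover,

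$$\mathcal LH=\frac1n\sum_i(n-1+z_i^2)\psi''(z_i)=\frac\kappa n\sum_i(1-z_i)^+\ge\kappa.$$

This proves the first claim.

For $n=2$, write $g(t)=H(t,-t)$ for any $H$ in (3). Then $|g'|\le1$ and $\mathcal LH=\frac12(1+t^2)g''$. Hence $2\ge\int_{-1}^1g''\ge\pi\min\mathcal LH$. So $\kappa_2\le2/\pi$, which matches the lower bound.

Finally, the shape of Lemma 3 gives $\kappa_n\le j(Z)\le(1+\varepsilon)n/2+c_\varepsilon$ for large $n$. ∎

### C. Algorithm Analysis

We first bound the cost of every policy from below.

**Lemma 4.** Let $0<\kappa<\kappa_n$. There is $c'$, depending only on $n$, $\kappa$ and the law of $\xi$, such that for all $B>0$, $0<\eta\le1$ and $r\ge2K$,

$$C(B,\eta)\ge\frac{\sigma^2}{2(B+2r)}\cdot\frac{\Gamma(2\kappa\eta)}{1+\eta\,[\,c(1+\kappa)^{1/3}+c'/r\,]}.$$

**Proof.** Put $L=B+2r$ and shift all levels up by $r$. Then $x$ and $x+\xi$ lie in $I^n$, where $I=[r-K,L-r+K]$. Write $w=\min\{m,L-m\}$. The constants below do not depend on $r$.

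*A test function for trading.* Choose $H$ in (3) with $\mathcal LH\ge\kappa$ and $H(0)=0$, and let $h$ be its extension. Put $\delta=\frac14(1+\kappa)^{-1/3}$. Let $\omega(m)$ decrease smoothly from $1$ to $0$ across the window $|m-L/2|\le\delta L$, with $|\omega^{(i)}|\le c(\delta L)^{-i}$ for $i\le3$. Define

$$k(x)=\omega(m)h(x)+(1-\omega(m))h(L\mathbf 1-x).$$

By (4), $|\partial_ik-\partial_jk|\le1$ and $|\partial_ik|\le c/\delta$. Also $\Delta k\ge\kappa/w-e(m)$, where $e=c(\kappa\delta+\delta^{-2})/L$ in the window and $e=0$ outside it. Note that $\int e\le c(1+\kappa)^{1/3}$.

By homogeneity, the Hessian of $k$ has local Lipschitz constant $O(w^{-2})$. Taylor's formula therefore gives a constant $c_1$ such that

$$\mathbb Ek(x+\xi)-k(x)\ge\frac{\sigma^2}{2}\Big(\frac\kappa w-e(m)-\frac{c_1}{w^2}\Big). \tag{5}$$

*A test function for purchases.* Put $g=\Gamma(2\kappa\eta)/L$ and

$$\varphi_0(m)=\Big(g-\frac{\eta\kappa}{w}\Big)^++\eta e(m)+\frac{\eta c_1}{w^2}.$$

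By (1), the first term has integral exactly $1$ over $[0,L]$. Let $\varphi(m)$ be the supremum of $\varphi_0$ over $I\cap[m-K,m+K]$. The total variation of $\varphi_0$ on $I$ is $O(\eta/r)$, so

$$\int_I\varphi\le1+c\eta(1+\kappa)^{1/3}+O(\eta/r).$$

Choose $f$ on $I$ with $f''=n\varphi$ and $|f'|\le\frac n2\int_I\varphi$. Since $m(\xi)$ has variance $\sigma^2/n$ and is bounded by $K$,

$$\mathbb Ef(m+m(\xi))-f(m)\ge\tfrac{\sigma^2}{2}\varphi_0(m).$$

Together with (5), this shows that $\Phi=f(m)+\eta k$ satisfies

$$\mathbb E\Phi(x+\xi)-\Phi(x)\ge\sigma^2g/2. \tag{6}$$

*Comparison with the cost.* At each point of $I^n$ we can write $\nabla\Phi=q\mathbf 1+\eta\zeta$, with $\|\zeta\|_\infty\le\frac12$ and $|q|\le\frac12\int_I\varphi+c\eta/\delta$. Therefore

$$|\nabla\Phi\cdot u|\le\Big(|q|+\frac\eta2\Big)\Big|\sum_iu_i\Big|+\frac\eta2\Big(\|u\|_1-\Big|\sum_iu_i\Big|\Big)\le M\|u\|_\eta,$$

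where $M=1+\eta[c(1+\kappa)^{1/3}+c'/r]$. So a control $u$ lowers $\Phi$ by at most $M\|u\|_\eta$. As $\Phi$ is bounded, summing (6) over time and using (2) gives $M(\bar G+\eta\bar Y)\ge\sigma^2g/2$. ∎

For the upper bound we prescribe a stationary distribution of the levels and compute the volume needed to maintain it.

Now write $w=\min\{m,1-m\}$ for $0<m<1$. A *profile* for a shape $Z$ is a smooth function $p(m,v)\ge0$ on $(0,1)\times\mathcal V$, with constants $c_0>0$ and $0<m_0<1/2$, such that:

- each $p(m,\cdot)$ is a probability density, on whose support $m\mathbf 1+v\in[c_0w,1-c_0w]^n$;
- $p(m,\cdot)$ is the density of $wZ$ for $m\le m_0$, and of $-wZ$ for $m\ge1-m_0$.

Every shape has a profile. Take $m_0=1/(4n)$ and, as $w$ goes from $m_0$ to $2m_0$, pass by smooth mixtures to a fixed smooth density concentrated near $v=0$.

Let $J(m)$ be the supremum of $\int H(v)\Delta p(m,v)\,dv$ over admissible $H$. If $v_m$ has density $p(m,\cdot)$ and $H$ is smooth, then

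$$\int H\,\Delta p\,dv=\mathbb E\,\Delta_vH(v_m)+\frac1n\frac{d^2}{dm^2}\mathbb EH(v_m). \tag{7}$$

Hence $J(m)=j(Z)/w$ for $w\le m_0$, and $J$ is bounded elsewhere.

**Lemma 5.** Fix a profile and put $b=a+2K$. If $b+K\le m_0B$, then $\mathcal R_a$ satisfies

$$(B-2b)\,\bar Y\le\frac{\sigma^2}{2}\int_{b/B}^{1-b/B}J(m)\,dm+4K\sigma\sqrt n+O(1/b),$$

uniformly in $a$ and $B$.

**Proof.** By Lemma 1, it suffices to construct one netted policy that obeys step 1 and this bound.

Put $p_B(m,v)=B^{1-n}p(m/B,v/B)$ and $w_B=\min\{m,B-m\}$. We first build an auxiliary process $\tilde x(t)$, driven by the same $\xi(t)$. It will be stationary, with density $p_B/(B-2b)$ with respect to $dm\,dv$ on the slab $b\le m\le B-b$. In each slot we add $\xi(t)$ and then make two corrections.

*Correction at the ends.* Suppose the mean of $\tilde x+\xi$ falls below $b$. Then $\tilde x=m(\tilde x)(\mathbf 1+Z')$, where $Z'$ has the law of $Z$, also conditionally on this event. Independently draw $(m^\circ,\xi^\circ)$ from Lebesgue measure times the law of $\xi$, restricted to

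$$m^\circ<b\le m^\circ+m(\xi^\circ)$$

and normalized. Replace $\tilde x+\xi$ by $m^\circ(\mathbf 1+Z')+\xi^\circ$. Treat the upper end symmetrically.

Before division by $B-2b$, the mass leaving at the lower end is $\mathbb E\,m(\xi)^-$. The mass that would enter there under $p_B$ is $\mathbb E\,m(\xi)^+$. These are equal, so the replacement supplies exactly the missing inflow. The resulting point has density $\hat p/(B-2b)$ on the slab, where $\hat p(x)=\mathbb E\,p_B(x-\xi)$.

A replacement moves the point by at most $4nK$ in $\|\cdot\|_1$, and hence moves $v$ by at most $4nK$ in $|\cdot|$. Its probability is $\mathbb E|m(\xi)|/(B-2b)$. Since $\mathbb E|m(\xi)|\le\sigma/\sqrt n$, this gives the second term of the bound.

*Correction at fixed mean.* Both $\hat p(m,\cdot)$ and $p_B(m,\cdot)$ are probability densities. Keep $m$ fixed and move $v$ by an optimal coupling from the first to the second. The coupling can be chosen measurably in $m$. By Kantorovich–Rubinstein duality [15, Ch. 5], its expected displacement in $|\cdot|$ is

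$$\sup_H\int H(v)\,(\hat p-p_B)(m,v)\,dv,$$

over admissible $H$ with $H(0)=0$. Taylor's formula and homogeneity give

$$\hat p-p_B=\tfrac{\sigma^2}{2}\Delta p_B+O(w_B^{-n-2}).$$

These functions are supported on a set of $v$-volume $O(w_B^{n-1})$, on which $|H|=O(w_B)$. The displacement is therefore at most

$$\frac{\sigma^2}{2B}J(m/B)+O(w_B^{-2}).$$

Integrating over $m$ gives the first term of the bound and an error $O(1/b)$. This correction restores the stationary density.

*The real policy.* Let $m(t)$ follow step 1, and put $d(t)=m(t)-m(\tilde x(t))$. The difference $d$ can decrease only if $m$ is clipped at $B-a$ or $\tilde x$ is replaced at the lower end. After either event $d\ge-3K$. The symmetric statement holds for increases. Replacements occur at both ends almost surely, so $|d|\le3K$ after a finite time. The earlier slots do not affect time averages, since costs per slot are bounded.

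Set $x=\tilde x+d\mathbf 1$ if this lies in $[0,B]^n$, and $x=m(t)\mathbf 1$ otherwise. In the first case $v(x)=v(\tilde x)$. Once $|d|\le3K$, the second case requires $c_0w_B<3K$ at $\tilde x$. This event has probability $O(1/(B-2b))$, forces $|v(\tilde x)|=O(1)$, and is impossible unless $b<3K/c_0$. Its contribution is thus absorbed by the last term of the bound. The inequality $Y\le|v(u)|$ completes the proof. ∎

**Theorem 2.** In the model of Section III, fix $n\ge2$.

1. As $B\to\infty$,
$$Y^*(B)=(\gamma_n+o(1))\,S(B)\log B,$$
and $\mathcal R_0$ attains this asymptotic volume.
2. As $B\to\infty$ and $\eta\downarrow0$, at any relative speed,
$$C(B,\eta)-C(B,0)=(\gamma_n+o(1))\,S(B)\,\eta\log\min\{B,1/\eta\}.$$
The cost of $\mathcal R_a$ with $a=\lfloor\eta B\rfloor$ has the same expansion.

**Proof.** Note that $\gamma_nS(B)=\kappa_n\sigma^2/B$.

*Upper bounds.* By Lemma 2, choose a shape with $j(Z)\le\kappa_n+\varepsilon$, and a profile for it. For $a=\lfloor\eta B\rfloor$, Lemma 5 gives

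$$\bar Y\le\frac{(\kappa_n+\varepsilon)\sigma^2\log\min\{B,1/\eta\}+O(1)}{B\,(1-o(1))}.$$

By Lemma 1, $\bar G-C(B,0)$ is zero if $a=0$, and is $O(a/B^2)=O(\eta/B)$ otherwise. Letting $\varepsilon\to0$ proves the upper bound in part 2. The case $a=0$ proves it in part 1.

*Lower bounds.* Equation (1) gives $\Gamma(\lambda)=1+\lambda\log(1/\lambda)+O(\lambda)$ as $\lambda\to0$. Let $\eta\ge1/B$ and $0<\kappa<\kappa_n$. Lemma 4 with $r=2K$, together with $C(B,0)\le\sigma^2/(2B)$, yields

$$C(B,\eta)-C(B,0)\ge\frac{\sigma^2\eta}{B}\Big(\kappa\log\frac1\eta-O(1)\Big). \tag{8}$$

The function $C(B,\cdot)$ is an infimum of affine functions, so it is concave. For $\eta<1/B$ this implies

$$C(B,\eta)-C(B,0)\ge\eta B\,[C(B,1/B)-C(B,0)].$$

The definitions also give $Y^*(B)\ge B\,[C(B,1/B)-C(B,0)]$. Apply (8) at $\eta=1/B$ to both inequalities, and let $\kappa\uparrow\kappa_n$. ∎

In a large market, the same two lemmas determine the whole cost curve.

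**Theorem 3.** In the model of Section III, fix $\lambda>0$. Then

$$\lim_{n\to\infty}\ \limsup_{B\to\infty}\ \Big|\frac{2B}{\sigma^2}\,C(B,\lambda/n)-\Gamma(\lambda)\Big|=0.$$

The same holds for the cost of $\mathcal R_a$ with $a=\lambda B/(2\Gamma(\lambda))$.

**Proof.** Theorem 1 allows $\kappa=(n-1)/2$ in Lemma 4. With $r=\sqrt B$ we obtain

$$\liminf_{B\to\infty}\frac{2B}{\sigma^2}C(B,\lambda/n)\ge\frac{\Gamma(\lambda(1-1/n))}{1+c\lambda n^{-2/3}},$$

and the right side tends to $\Gamma(\lambda)$.

For the upper bound, put $\theta=\lambda/\Gamma(\lambda)\in(0,1)$ and fix $\varepsilon>0$. Independently of $n$, choose $m_0\in(\theta/2,1/2)$ and a smooth function $s(m)$ with $w/(1+\varepsilon)\le s\le w$, such that $s=w$ when $w\le m_0$.

With $Z$ from Lemma 3, the densities of $s(m)Z$ form a profile. By (7),

$$J(m)\le\frac{(1+\varepsilon)^2n}{2w}+\frac{|s''|}{2}+\frac{c_\varepsilon(s')^2}{s}.$$

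On $[\theta/2,1-\theta/2]$, the last two terms are bounded independently of $n$, and $\int dm/(2w)=\log(1/\theta)$. Lemmas 1 and 5 with $a=\theta B/2$ now give

$$\limsup_{n\to\infty}\limsup_{B\to\infty}\frac{2B}{\sigma^2}\Big(\bar G+\frac\lambda n\bar Y\Big)\le\frac{1+(1+\varepsilon)^2\lambda\log(1/\theta)}{1-\theta}.$$

By (1), the right side tends to $\Gamma(\lambda)$ as $\varepsilon\to0$. ∎

### D. Double Auction with Backlog Bids

In [1], an MG values energy at its backlog divided by a parameter $V$. The backlog in our model is $B-x_i$. For $0<V\le B$, the corresponding drift-plus-penalty market minimizes, in each slot,

$$\frac1{2V}\sum_i\big(B-x_i(t+1)\big)^2+G+\eta Y. \tag{9}$$

This is a double auction with marginal bids $(B-x_i)/V$, cleared until no gap between bids exceeds the fee. It idealizes the auction of [1], which uses queues of delayed loads and excludes the marginal bids.

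**Theorem 4.** In the model of Section III, for $0<\eta\le1$ and $0<V\le B$, the market (9) has cost

$$\bar G+\eta\bar Y\ge\frac{n\sigma^2}{2\,(V+K\sqrt n/\eta)}.$$

Its saving over isolated operation is therefore at most $n^{3/2}K\sigma^2/(2\eta B^2)$. For fixed $n$, if $\eta\to0$ and $\eta B\to\infty$, its cost is at least $n-o(1)$ times the optimum.

**Proof.** Put $y=x(t)-(B-V/2)\mathbf 1$, and let $y'=y+\xi+u$ be its next value. By (2), the minimized objective equals $\|y'\|_2^2/(2V)+\|u\|_\eta$, up to a constant.

Let $Q$ be the unit ball of the norm dual to $\|\cdot\|_\eta$. The optimality conditions say that the unconstrained minimizer $y'$ is the Euclidean projection of $y+\xi$ onto $VQ$, and that $-y'\cdot u=V\|u\|_\eta$. Since $Q\subset[-\frac12,\frac12]^n$, this minimizer respects the battery limits. Hence

$$\|y+\xi\|_2^2=\|y'\|_2^2+2V\|u\|_\eta+\|u\|_2^2.$$

It follows that $2V\|u\|_\eta+\|u\|_2^2$ has expected time average $n\sigma^2$.

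After the first slot $y\in VQ$, so $\|u\|_2\le\|\xi\|_2\le K\sqrt n$. Thus

$$\|u\|_2^2\le K\sqrt n\,\|u\|_1\le\frac{2K\sqrt n}{\eta}\|u\|_\eta.$$

With (2), this proves the cost bound. The remaining claims follow because isolated operation costs at most $n\sigma^2/(2B)$, while Lemma 1 and Theorem 2 give $C(B,\eta)\sim\sigma^2/(2B)$. ∎

## V. Numerical Results

The table evaluates the limit in Theorem 3. Its entries come from (1), not from simulation.

| $\lambda=n\eta$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| Optimal cost relative to free pooling, $\Gamma(\lambda)$ | 1.06 | 1.36 | 3.15 | 15.2 |
| Reserve $a/B$ | 0.005 | 0.037 | 0.159 | 0.330 |

Consider a large market with large batteries, and a fee equal to $1/n$ of the macrogrid price. The reserve rule buys from the macrogrid once the mean charge falls to about 16%, and it pays about 3.15 times the cost of free pooling. By Theorem 4, the backlog market pays asymptotically at least $n$ times that cost, as isolated MGs do.

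## VI. Conclusion

For balanced i.i.d. microgrids with large batteries, each unit of macrogrid purchase saved by full pooling requires about $\gamma_n\log B$ units of trade. A reserve rule attains this volume. It also attains the optimal cost asymptotically, both for small fees and in large markets. Fully clearing linear backlog bids loses almost all of the gain once the fee is large compared with $1/B$.

For $n\ge3$ we have characterized and bounded $\gamma_n$, but have not found a closed form. Finding one, and extending the results to correlated generation, general networks and strategic MGs, remain open.
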